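# How much can neighbors help? Detecting sparse clustered change with false discovery control under unspecified local dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Change on a map tends to cover many adjacent pixels, but the errors at adjacent pixels are also dependent. We ask how much power can be gained from neighbors by a procedure that controls the mixed directional false discovery rate (mdFDR) when subregions are independent, while the alternatives and the dependence inside subregions are unspecified. Power is measured in a sparse Gaussian cluster model with independent noise. We prove a finite-sample upper bound for every such procedure, with constants free of the subregion size. It involves only a pixel's own signal and the signal *outside* its subregion. A weighted Benjamini–Hochberg procedure controls the mdFDR in finite samples and attains the bound in the sparse limit, up to an additive term equal to the nominal level. Attainment requires a minimum signal strength, a known list of candidate cluster shapes, and growth conditions on that list and on the clusters. Corresponding results hold for overlapping neighborhoods and, in regions of fixed size, for correlated noise.

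## 1. Introduction

A satellite record of vegetation yields a trend statistic at each of many thousands of pixels. Land managers want to know where change has occurred and in which direction, with few false reports. Real change usually extends over a patch of land, so it is tempting to judge a pixel together with its neighbors. A patch of large statistics can, however, also come from one error that the pixels share.

Clements, Sarkar, Zhao and Kim (2014) met this difficulty in East African data. They divided the map into subregions and proved that a three-stage Benjamini–Hochberg (BH) procedure controls the mdFDR if the subregions are independent, whatever the dependence inside them. To recover power, they proposed a second procedure that adjusts each $p$-value using the others in its subregion. In some of their simulations it exceeded the nominal level. Their work leaves open how much power *any* procedure can have under their dependence assumption, and which neighbors can supply it.

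Two lines of research bear on this question. Guo and Sarkar (2020) and Nguyen and Fithian (2025) give finite-sample guarantees under block or local dependence. The procedures of Nguyen and Fithian, like the first one above, reject only hypotheses that BH rejects. Spatial methods can be far more powerful than BH [Benjamini and Heller (2007), Zhang, Fan and Yu (2011), Tansey et al. (2018), Li and Barber (2019), Cai, Sun and Xia (2022), Deng, He and Zhang (2022)], but their guarantees are asymptotic or rest on a model for the joint law of the errors. Limits on power are known for specified noise models [Rabinovich, Jordan and Wainwright (2020)], and the sharp limit for unstructured sparse signals in independent noise is due to Abraham, Castillo and Roquain (2024). We know of no corresponding result for clustered signals when validity is required under unspecified local dependence.

In this article we obtain one. Suppose that a small fraction $\varepsilon$ of the regions of a map carry a mean vector $\theta$, observed in independent standard normal noise. Under the conditions of Theorem 3.3, the best attainable power is the average, over the changed pixels $j$, of

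$$
\Phi\left(\sqrt{\theta_j^2+\sum_{l\text{ outside the subregion of }j}\theta_l^2}\;-\;\sqrt{2\log(1/\varepsilon)}\right),
\tag{1.1}
$$

up to the nominal level and a vanishing error. The conditions ask that the signals are not too weak, that their shapes come from a known list of moderate size, and that a cluster fills enough of its region while meeting few subregions.

Thus pixels outside the subregion count in full, and the other pixels inside it count for nothing, however many there are. This is so although the noise is in fact independent and the procedure may know the whole model. The main step is to show that the same distribution of the data has a second admissible explanation, in which the pixels in question are null.

Section 2 states the problem, and Section 3 gives the bound, the procedure and the optimality results. Section 4 contains two examples and Section 5 a discussion. All proofs are in the Appendix.

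## 2. The model and the statistical problem

The map consists of $n$ regions $g=1,\dots,n$, each with sites $j\in V=\{1,\dots,d\}$. A site may be a pixel or a pixel–season pair. Site $(g,j)$ has a statistic $X_{gj}$, a $p$-value $P_{gj}=2\Phi(-|X_{gj}|)$ and a true direction $\sigma_{gj}\in\{-1,0,1\}$, where $0$ means no change.

A procedure is a possibly randomized rule that selects a set $R$ of sites and reports $\operatorname{sign}X_{gj}$ for each, with $\operatorname{sign}0=1$. Its mdFDR [Benjamini and Yekutieli (2005)] is

$$
E\,\frac{\#\{(g,j)\in R:\operatorname{sign}X_{gj}\ne\sigma_{gj}\}}{|R|\vee1}.
$$

**Error control.** We consider two classes of pairs (law of $X$, directions $\sigma$).

For the *block class* $\mathcal B$, the set $V$ is partitioned into subregions, and $N_j$ is the subregion containing $j$. All subregions of the map are independent, and every site satisfies

$$
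\Pr(P_{gj}\le u,\ \operatorname{sign}X_{gj}\ne\sigma_{gj})\le u,\qquad 0\le u\le1.
\tag{2.1}
$$

These properties suffice for the proof of Theorem 3.1 of Clements et al. (2014).

For the *local class* $\mathcal L$, each site $(g,j)$ has a neighborhood containing it, and (2.1) holds conditionally on the statistics outside that neighborhood. The neighborhood meets region $g$ in $\{g\}\times N_j$, where $N_j\ni j$ is any fixed subset of $V$. It may extend into other regions. We assume that the regions fall into $\chi$ groups of equal size such that it meets no other region of $g$'s group. Square regions wider than the dependence range allow $\chi=4$. When the neighborhoods are the subregions, we take $\chi=1$, and $\mathcal B\subset\mathcal L$.

For either class $\mathcal C$, let $\operatorname{err}_{\mathcal C}(R)$ be the supremum of the mdFDR over $\mathcal C$.

**Power.** Each region is independently *active* with probability $\varepsilon\in(0,1/2]$. An inactive region has $X_g\sim N(0,\Sigma)$. An active region draws $\theta$ from a distribution $\pi$ and has $X_g\sim N(\theta,\Sigma)$. Here $\pi$ has finite support, consisting of vectors with exactly $s\ge1$ nonzero coordinates. Positions, shapes, signs and amplitudes may all be random. Unless stated otherwise, $\Sigma=I$.

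Let $\mathcal S$ be the set of sites with nonzero mean. The power is

$$
\operatorname{Pow}(R)=E\,\frac{\#\{\text{sites of }R\cap\mathcal S\text{ reported with the correct sign}\}}{|\mathcal S|\vee1}.
$$

Put $\tau=\sqrt{2\log(1/\varepsilon)}$, and define

$$
\mu_j(\theta)^2=\theta_j^2+\sum_{l\notin N_j}\theta_l^2,\qquad
\rho(x)=E_\pi\,\frac1s\sum_{j:\theta_j\ne0}\Phi\{\mu_j(\theta)-x\}.
\tag{2.2}
$$

The average of (1.1) is $\rho(\tau)$. In the block case, $k$ denotes the largest number of subregions that the support of $\theta\sim\pi$ can meet.

## 3. The proposed procedure and its optimality

### 3.1. Background in weighted multiple testing

The method of Benjamini and Hochberg (1995) can be applied to weighted $p$-values. Ignatiadis and Huber (2021) showed that, when the hypotheses fall into independent folds, the weights for one fold may be learned from the others. Nguyen and Fithian (2025) likewise make each decision ignore the dependent neighbors of the site.

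If $f$ is a decreasing density on $(0,1]$, then $f(P)$ has mean at most one for a null $p$-value [Vovk and Wang (2021)]. BH applied to the reciprocals of such variables controls the false discovery rate under any dependence [Wang and Ramdas (2022); see also Blanchard and Roquain (2008)].

Our procedure and its validity proof combine these ideas. What is new is that ignoring the dependent neighbors is asymptotically optimal among all valid procedures.

### 3.2. A bound on the power of every procedure

**Theorem 3.1.** *Let $\Sigma=I$, $0<\delta\le1/2$ and $m=\lceil\log_2(1/\varepsilon)\rceil+2$. Write $\tau_K=\sqrt{2\log\{1/(K\varepsilon)\}}$. For every $n$ and every procedure $R$, each of the following holds provided that $K\varepsilon<1$.*

*(a) With $K=(12m^2/\delta^5)^k$,*
$$\operatorname{Pow}(R)\le\operatorname{err}_{\mathcal B}(R)+\rho(\tau_K)+7\delta .$$

*(b) With $K=4\cdot9^s/\delta$,*
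$$\operatorname{Pow}(R)\le\operatorname{err}_{\mathcal L}(R)+\rho(\tau_K)+\delta .$$

The procedure may depend on $\varepsilon$ and $\pi$. The constant in (a) does not involve the size of the subregions or of the clusters. The proof counts only Type I errors, and every null statistic in it is exactly standard normal. The bound therefore also applies to procedures that control only the ordinary FDR for exact nulls.

### 3.3. The proposed procedure

Fix a finite nonempty set $\mathcal V\subset\mathbb R^d$ of candidate shapes and a level $\alpha\in(0,1)$. Let

$$f(u)=\frac{2}{u\{2+\log(1/u)\}^2},\qquad 0<u\le1 .$$

This function is decreasing and integrates to one.

**Procedure 1 (Outside-weighted directional BH).**

*Stage 1.* For each site and each $v\in\mathcal V$, compute the outside score $Y_{gj}(v)=\sum_{l\notin N_j}v_lX_{gl}$. Let $q_{gj}(v)$ be the fraction of regions $g'$ in the group of $g$, including $g$, with $Y_{g'j}(v)\ge Y_{gj}(v)$.

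*Stage 2.* Set $W_{gj}=|\mathcal V|^{-1}\sum_{v}f\{q_{gj}(v)\}$ and $e_{gj}=W_{gj}f(P_{gj})$.

*Stage 3.* Find the largest $r\ge1$ such that at least $r$ sites have $e_{gj}\ge nd/(\alpha r)$. Reject at the sites that reach this threshold and report their signs. If there is no such $r$, reject nothing.

Because the scores are ranked across the map, their null distribution need not be known. The procedure does not use $\varepsilon$, the amplitudes or $\Sigma$.

Let $\gamma_j(\theta,v)$ be the mean of the outside score in a region with mean $\theta$, divided by its standard deviation. Set it to zero if the score vanishes identically. Define $\rho_{\mathcal V}$ as in (2.2), with $\mu_j^2$ replaced by $\theta_j^2+\max_{v\in\mathcal V}\{\gamma_j(\theta,v)_+\}^2$.

**Theorem 3.2.** *(a) Procedure 1 controls the mdFDR at level $\alpha$ over $\mathcal L$, and hence over $\mathcal B$.*

*(b) Let $\Sigma$ be a correlation matrix with $\Sigma_{jl}=0$ for $l\notin N_j$, and suppose that all nonzero means have absolute value at least $a$. Let $0<\delta\le1/2$, and suppose that*

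$$\omega:=2\log\frac{2(2+\tau^2)^4|\mathcal V|\,d}{\alpha\delta^2s}\le\tau^2 .$$

*Then the power of Procedure 1 is at least*

$$\rho_{\mathcal V}\big(\sqrt{\tau^2+\omega}\big)-\Phi(\sqrt\omega-a)-2\delta-2\chi e^{-n\varepsilon/(8\chi)} .$$

### 3.4. The optimal power

In this subsection $\varepsilon\to0$, $n\varepsilon\to\infty$, $\chi$ is bounded and $\log(1/\alpha)=o(\tau)$. The other quantities may vary along the sequence.

**Theorem 3.3.** *Let $\Sigma=I$, and suppose that*

*(i) all nonzero means have absolute value at least $\sqrt\tau$;*

*(ii) every $\theta$ in the support of $\pi$ is a positive multiple of an element of $\mathcal V$, and $\log|\mathcal V|+\log(d/s)=o(\tau)$;*

*(iii) either $\mathcal C=\mathcal B$ and $k\log\tau=o(\tau)$, or $\mathcal C=\mathcal L$ and $s=o(\tau)$.*

*Then Procedure 1 has power at least $\rho(\tau)-o(1)$, and*

$$\sup_R\{\operatorname{Pow}(R)-\operatorname{err}_{\mathcal C}(R)\}=\rho(\tau)+o(1).$$

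Condition (i) allows signals much weaker than the level $\tau$ needed for detection at a single site. The upper bound uses only (iii). When $d=1$, the formula has the form found by Abraham, Castillo and Roquain (2024).

The same principle holds when the noise is actually correlated. For regions of fixed size, no knowledge of the shapes is needed.

**Theorem 3.4.** *Fix $d$, a partition $V_1,V_2,\dots$ of $V$, and a nonsingular correlation matrix $\Sigma$ that is block diagonal with blocks $\Sigma_i$. Define $\rho$ using*

$$\mu_j(\theta)^2=\theta_j^2+\sum_{i:\,j\notin V_i}\theta_{V_i}^{\top}\Sigma_i^{-1}\theta_{V_i}.$$

*Then, uniformly over procedures,*

$$\operatorname{Pow}(R)\le2\operatorname{err}_{\mathcal B}(R)+\rho(\tau)+o(1).$$

*Suppose also that (i) holds and $\log\log n=o(\tau)$. Let $\mathcal V$ consist of the integer vectors with entries bounded in absolute value by $\lceil\log n\rceil$. Then Procedure 1 has power at least $\rho(\tau)-o(1)$.*

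## 4. Two examples

### 4.1. Clusters that fill several subregions

Let $\Sigma=I$, and let a region consist of $k$ subregions of $b$ sites each, with $k$ and $b$ fixed. Suppose that active regions have mean $a$ at every site. The table gives the amplitude around which power rises to one as $\varepsilon\to0$.

| Method or requirement | Critical amplitude |
|---|---|
| Thresholding single statistics | $\tau$ |
| Best procedure valid over $\mathcal B$ | $\tau/\sqrt{1+(k-1)b}$ |
| Best procedure when all sites are known to be independent | $\tau/\sqrt{kb}$ |

The last two rows are Theorem 3.3 with subregions of size $b$ and of size one.

BH at a fixed level below one does no better than the first row. Indeed, by Doob's inequality, the number of null $p$-values below $t$ is at most $\{1+o_P(1)\}ndt$ uniformly in $t\ge\varepsilon$. The BH cutoff is therefore $O_P(\varepsilon)$, which requires $|X_{gj}|\ge\tau-o_P(1)$. Both procedures of Clements et al., and those of Nguyen and Fithian, reject subsets of what BH rejects at level $2\alpha$. The same limit applies to them when $\alpha<1/2$.

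For $k=1$ the critical amplitude cannot be lowered at all. For $k\ge2$, Procedure 1 lowers it by the factor $\sqrt{1+(k-1)b}$ while keeping finite-sample mdFDR control.

### 4.2. An exact confounding of signal and noise

The laws used to prove Theorem 3.1 have non-null statistics that are not shifted normals. For weak signals the obstruction is already present in the signal-plus-noise model, and it involves no large constants.

**Proposition 4.1.** *Let each region be a single subregion, of any size, with $\Sigma=I$ and $\theta=(a,\dots,a)$. Suppose that $\varepsilon\le0.05$ and $0<a\le0.4\tau$. Then the data have exactly the law of*

$$X_{gj}=aB_{gj}+\zeta_{gj},$$

*where the $B_{gj}$ are independent Bernoulli$(\varepsilon)$ variables and, given all of them, the errors $\zeta_{gj}$ are marginally $N(0,1)$ and independent across subregions.*

*Consequently, a procedure has power at most $2\alpha+\varepsilon$ if it controls the FDR at level $\alpha$ for all fixed means and all errors with $N(0,1)$ marginals that are independent across subregions.*

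Solid patches of change in independent noise are thus indistinguishable from scattered changes in dependent noise. This is akin to the equivalence of clustering and heterogeneity for point patterns noted by Bartlett (1964). By contrast, if independence is known, $a=0.4\tau$ and $d\ge7$, Theorem 3.2 gives power tending to one in the sparse limit.

## 5. Discussion and concluding remarks

In the regime studied here, a procedure that makes no assumption about dependence within some distance can borrow strength only from beyond that distance. This bears on the choice of subregion size raised by Clements et al. They attribute the loss from large subregions to their Bonferroni adjustment. Theorem 3.3 identifies a loss that no other adjustment can remove: enlarging a subregion deletes terms from $\mu_j^2$. A diagnostic computed from the same statistics, such as a variogram, cannot restore those terms while keeping the guarantee, because Theorem 3.1 covers procedures that use one.

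The results have limitations. The constants in Theorems 3.1 and 3.2 are too large to be informative for a map with 150 subregions, and we make no claim about the performance of Procedure 1 at that size. The bounds concern procedures that see only the test statistics. Residuals from the underlying time series may carry further information about the dependence.

Two cases remain open. First, for signal-plus-noise models, Proposition 4.1 covers only $a\le0.4\tau$, and the exact boundary may differ from (1.1). Second, consider lattice fields satisfying (2.1) in which any two sets at sup-distance greater than $D$ are independent. This class contains $\mathcal B$ with squares of side $D+1$, and it is contained in $\mathcal L$ with squares of side $2D+1$. Our theorems bracket its optimal power but do not determine it in general.

## Appendix: Proofs

### A.1. A second explanation of the data

Fix $\theta$ with support $S$, and write $F=N(0,\Sigma)$ and $G=N(\theta,\Sigma)$. We construct random variables $(A,X,Z)$ for one region, where $Z$ determines a vector of directions $\sigma$, with the following properties.

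- **(E1)** $A$ is Bernoulli$(\varepsilon)$, and $X$ has law $F$ given $A=0$ and law $G$ given $A=1$.
- **(E2)** The law of $X$ given $Z$, with directions $\sigma$, satisfies the conditions defining $\mathcal C$ within the region.
- **(E3)** $\Pr(\sigma=0\mid A=0,X)\ge1-\delta$, and $\sigma_j=0$ for all $j\notin S$.

**Lemma A.1.** *Let $\beta=E_\pi\, s^{-1}\sum_{j\in S}\Pr(\sigma_j\ne0\mid A=1)$. If (E1)–(E3) hold for every $\theta$, then*
$$\operatorname{Pow}(R)\le\operatorname{err}_{\mathcal C}(R)+\beta+\delta.$$
*If only (E1) and (E2) hold, then $\operatorname{Pow}(R)\le2\operatorname{err}_{\mathcal C}(R)+\beta$.*

*Proof.* Independently for each region, draw $\theta_g\sim\pi$ and then $(A_g,X_g,Z_g)$. By (E1), this generates the power model, with $A_g$ indicating activity. Let $M$ be the set of sites of $\mathcal S$ with $\sigma_{gj}=0$. Conditioning on $(A_g)$ gives $E\{|\mathcal S\setminus M|/(|\mathcal S|\vee1)\}\le\beta$. Since $(x+z)/(y+z)\ge x/y$ for $0\le x\le y$, $y>0$ and $z\ge0$,

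$$
\operatorname{Pow}(R)-\beta\le E\frac{|R\cap M|}{|\mathcal S|\vee1}\le E\frac{|R\cap M|+|R\setminus\mathcal S|}{|R|\vee1}.
\tag{A.1}
$$

Given all $(\theta_g,Z_g)$, the regions are independent, and by (E2) the law of the map belongs to $\mathcal C$. Hence

$$
E\frac{\#\{(g,j)\in R:\sigma_{gj}=0\}}{|R|\vee1}\le\operatorname{err}_{\mathcal C}(R).
\tag{A.2}
$$

Under (E3), each site outside $\mathcal S$ has $\sigma_{gj}=0$ with probability at least $1-\delta$, given all $(\theta_g,A_g,X_g)$ and $R$. The right side of (A.1) therefore exceeds the left side of (A.2) by at most $\delta$.

Without (E3), bound the term in $|R\cap M|$ by (A.2). The term in $|R\setminus\mathcal S|$ is the FDR in the power model. It is also at most $\operatorname{err}_{\mathcal C}(R)$, since given the means that model belongs to $\mathcal C$. $\square$

The constructions for Theorems 3.1 and 3.4 share one form. We partition the sample space into finitely many cells $C$ and find measures $\nu_C\ge\varepsilon G|_C$ such that

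$$
\sum_C\nu_C=\varepsilon G+\psi F,\qquad 0\le\psi\le\delta/2 .
\tag{A.3}
$$

Since $\varepsilon\le1/2$, all terms on the right of

$$
(1-\varepsilon)F+\varepsilon G=(1-\varepsilon)(1-\delta)F+\sum_C\nu_C+\{\delta(1-\varepsilon)-\psi\}F
$$

are nonnegative. Choose a term with probability equal to its mass, draw $X$ from its normalization, and let $Z$ record the choice.

- For the first term, set $A=0$ and $\sigma=0$.
- For the last term, set $A=0$, let $Z$ also record $X$, and set $\sigma=\operatorname{sign}X$. The conditional law is a point mass with no wrong signs.
- For $\nu_C$, set $A=1$ exactly on the part $\varepsilon G|_C$.

Then (E1) and the first part of (E3) hold. It remains to define $\sigma$ and verify (E2) on the terms $\nu_C$.

When $\Sigma=I$, we carry out the construction on the coordinates in $S$ only. The other coordinates are appended as independent standard normals with direction zero, which gives the rest of (E3).

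Finally, let $L_j=\exp(\theta_jx_j-\theta_j^2/2)$. Let $L_j^*$ be the likelihood ratio of $G$ to $F$ on the coordinates $\{j\}\cup(V\setminus N_j)$. For $j\in S$, $\log L_j^*$ has law $N(\mu_j^2/2,\mu_j^2)$ under $G$. Therefore

$$
G(\varepsilon L_j^*>1/K)=\Phi\Big(\frac{\mu_j^2-\tau_K^2}{2\mu_j}\Big)\le\Phi(\mu_j-\tau_K),
\tag{A.4}
$$

because the second argument exceeds the first by $(\mu_j-\tau_K)^2/(2\mu_j)$.

### A.2. Proof of Theorem 3.1(a)

The next lemma turns a rare pattern in one subregion into null noise, at a cost that does not depend on the dimension.

**Lemma A.2.** *Let $H$ be a law on $\mathbb R^b$ under which the sign vector is a constant $\xi$. Let $0<t<1$. Suppose that for each $j$ in a set $J$, the $j$th marginal of $H$ has a density $h_j\le1/t$ with respect to $N(0,1)$. Let $U$ be Bernoulli$(t)$, and let $X\sim H$ if $U=1$ and $X\sim N(0,I)$ if $U=0$.*

*Then there is a random set $T\subset J$ with $\Pr(j\in T\mid U=1,X)=t$ for $j\in J$ such that, given $T$, each $X_j$ with $j\in J\setminus T$ is $N(0,1)$, and every other $X_j$ satisfies (2.1) with direction $\xi_j$.*

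*Proof.* Given $(U,X)$, put the sites $j\in J$ in $T$ independently, with probability $t$ if $U=1$ and probability $th_j(X_j)$ if $U=0$. When $U=0$ the coordinates are independent and $Eh_j(X_j)=1$. So $T$ has the same law in both cases and is independent of $U$.

Given $T$, a site $j\in J\setminus T$ has density

$$t\,h_j+(1-t)\frac{1-th_j}{1-t}=1$$

with respect to $N(0,1)$. A site in $T$ has density $h_j$, so its sign is $\xi_j$. A site outside $J$ can have the wrong sign only when $U=0$, and it is then standard normal. $\square$

Number the subregions that meet $S$ as $i=1,\dots,k$. If there are fewer than $k$, the argument gives a smaller $K$, which suffices. Let $F_i$ and $G_i$ be the laws on the part of $S$ in subregion $i$, and let $\Lambda_i=dG_i/dF_i$. For $j$ in subregion $i$, we have $L_j^*=L_j\prod_{i'\ne i}\Lambda_{i'}$. Put $\eta=\frac12(2m^2/\delta^4)^{-k}$.

**Step 1: the cells.** The *level* $\lambda_i$ of subregion $i$ is the smallest element of $\{1,2,4,\dots,2^{m-2},\infty\}$ that is at least $\Lambda_i$. There are $m$ levels, and $2^{m-2}\ge1/\varepsilon$. For a vector $\lambda$ of levels, define the finite cutoffs

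$$
c_i=\min\Big\{\frac{\eta}{\varepsilon\prod_{i'\ne i}\lambda_{i'}},\ \frac{\lambda_i}{\delta}\Big\},\qquad\text{with }1/\infty=0 .
$$

Relative to $\lambda$, call a site $j$ of subregion $i$ *weak* if $L_j\le c_i$. Its *type* records its sign and whether it is weak.

A cell $C=\prod_iC_i$ is specified by $\lambda$ and by all the types. Here $C_i$ is the set on which subregion $i$ has the specified level and types. Every point determines its levels and then its types, so the cells form a partition. Discard those of probability zero.

For a given cell, the following probabilities are computed under $G_i$ with the cutoff $c_i$ held fixed. If the conditional probability of the specified level, given the specified types, is below $\delta/m$, set $J_i=\varnothing$. Otherwise let $J_i$ consist of the weak sites whose own specified type has probability at least $\delta/m$.

The coordinates are independent under $G_i$. Given the types, a site of $J_i$ therefore has density at most $c_im/\delta$ with respect to $N(0,1)$. Conditioning further on the level multiplies this bound by at most $m/\delta$. Thus its density under $G_i(\cdot\mid C_i)$ is at most $c_im^2/\delta^2$.

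If $J_i\ne\varnothing$, this bound is at least one, and we set $t_i=\delta^3/(m^2c_i)\le\delta$. If $J_i=\varnothing$, we set $t_i=1$.

**Step 2: the measures.** Define

$$
\nu_C=\varepsilon\bigotimes_{i=1}^k\Big\{G_i|_{C_i}+G_i(C_i)\frac{1-t_i}{t_i}F_i\Big\}.
\tag{A.5}
$$

Its normalization is the product of the laws $t_iG_i(\cdot\mid C_i)+(1-t_i)F_i$.

Apply Lemma A.2 independently in each subregion with $J_i\ne\varnothing$, obtaining $U_i$ and $T_i$. In the other subregions take $U_i=1$ and $T_i=\varnothing$. Let $Z$ record $C$ and the sets $T_i$. Set $\sigma_j=0$ on each $J_i\setminus T_i$, and give the remaining sites the signs specified by $C$.

Given $Z$, the subregions are independent and (2.1) holds, which is (E2). We take $A=1$ when all $U_i=1$. This event carries the measure $\varepsilon G|_C$, as required.

**Step 3: verification of (A.3).** Expand (A.5) according to the set $I$ of subregions that contribute their $F_i$ term, and sum over cells. The terms with $I=\varnothing$ add up to $\varepsilon G$.

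Fix $I\ne\varnothing$, and consider the density with respect to $F$ at a point $x$. Only vectors $\lambda$ that agree with the levels of $x$ outside $I$ contribute. For one such $\lambda$, the sum over types factorizes over the subregions. A subregion $i\notin I$ gives the factor $\Lambda_i(x)\le\lambda_i$. A subregion $i\in I$ gives at most $G_i(\text{level }\lambda_i)\,m^2c_i/\delta^3$.

The probabilities of the levels in $I$ sum to one. The density is therefore at most

$$
\max_\lambda\ \varepsilon\prod_{i\notin I}\Lambda_i(x)\prod_{i\in I}\frac{m^2c_i}{\delta^3}.
$$

Choose $i_0\in I$. If $c_{i_0}=0$, the product vanishes. Otherwise all $\lambda_i$ with $i\ne i_0$ are finite. Use the first bound in the definition of $c_{i_0}$, and use $c_i\le\lambda_i/\delta$ for the other $i\in I$. The product is then at most $\eta\delta(m^2/\delta^4)^{|I|}$. Summing over $I$ gives

$$\psi\le\eta\delta(1+m^2/\delta^4)^k\le\delta/2 .$$

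**Step 4: the sites that remain non-null.** Given $A=1$, $X$ has law $G$ and $C$ is the cell containing $X$. For $j$ in subregion $i$, the event $\sigma_j\ne0$ requires one of the following.

1. The site lies in $T_i$. This has probability at most $\delta$.
2. The level of subregion $i$ has conditional probability below $\delta/m$ given its types. Fix the other levels, which are independent of subregion $i$. For each of the $m$ values of $\lambda_i$, the probability that this level occurs together with such types is at most $\delta/m$. The total is at most $\delta$.
3. The site is weak and its type has probability below $\delta/m$. There are two weak types, so the same sum over $\lambda_i$ gives at most $2\delta$.
4. $L_j>\lambda_i/\delta$. Then $L_j/\Lambda_i>1/\delta$. Since $E_G(L_j/\Lambda_i)=E_FL_j=1$, this has probability at most $\delta$.
5. $L_j>\eta/(\varepsilon\prod_{i'\ne i}\lambda_{i'})$.

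In case 5,

$$\varepsilon(1+L_j)\prod_{i'\ne i}(1+2\Lambda_{i'})>\eta .$$

Indeed, a finite level satisfies $\lambda_{i'}\le1+2\Lambda_{i'}$, and an infinite level implies $\varepsilon\Lambda_{i'}>1>\eta$.

The ratio of the left side to $\varepsilon L_j^*$ is $(1+1/L_j)\prod_{i'\ne i}(2+1/\Lambda_{i'})$, which has mean $2\cdot3^{k-1}$ under $G$. By Markov's inequality, outside an event of probability at most $\delta$, case 5 implies $\varepsilon L_j^*>\eta\delta/3^k\ge1/K$.

By (A.4), $\beta\le\rho(\tau_K)+6\delta$. Lemma A.1 completes the proof. $\square$

### A.3. Proof of Theorem 3.1(b)

Put $\eta=1/K$. A cell $C$ is specified by the set $J=\{j\in S:\varepsilon L_j^*\le\eta\}$ and by the signs on $S\setminus J$. Let $F_C$ be the product measure with standard normal coordinates on $J$ and half-normal coordinates of the specified signs on $S\setminus J$. Let $p_C$ be the density of $\varepsilon G|_C$ with respect to $F_C$.

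We use the projections underlying the decomposition of Hoeffding (1948). Let $\mathsf E_B$ integrate out the coordinates in $B\cap S$ under $F_C$, and set

$$\Pi_j=\mathsf E_{N_j\setminus\{j\}}(\mathrm{Id}-\mathsf E_{\{j\}}).$$

These operators commute, are idempotent, annihilate constants, and have norm at most two on bounded functions.

For $j\in J$, the function $\mathsf E_{N_j\setminus\{j\}}p_C$ is the marginal density of $\varepsilon G|_C$ on $\{j\}\cup(S\setminus N_j)$. It is at most $\varepsilon L_j^*$, and it vanishes where $\varepsilon L_j^*>\eta$. It thus takes values in $[0,\eta]$, so $|\Pi_jp_C|\le\eta$. Define

$$z_C=\prod_{j\in J}(\mathrm{Id}-\Pi_j)\,p_C+3^s\eta,\qquad\nu_C=z_CF_C .$$

In the expansion of the product, the term indexed by a nonempty $I\subset J$ is bounded in absolute value by $2^{|I|-1}\eta$. These bounds sum to at most $3^s\eta$. Hence $0\le z_C-p_C\le2\cdot3^s\eta$.

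Summing over all $J$ and all signs gives $\sum_CF_C=\sum_J2^{s-|J|}F=3^sF$. So (A.3) holds, with $\psi\le2\cdot9^s\eta=\delta/2$.

For $j\in J$ we have $\Pi_jz_C=0$. This says that the marginal density of $\nu_C$ on $\{j\}\cup(S\setminus N_j)$ does not depend on $x_j$. Under the normalization of $\nu_C$, the variable $X_j$ is therefore standard normal and independent of the coordinates outside $N_j$. The sites in $S\setminus J$ have constant signs. Taking $\sigma=0$ on $J$ and these signs on $S\setminus J$ gives (E2).

Set $A=1$ with conditional probability $p_C(X)/z_C(X)$. Given $A=1$, we have $\sigma_j\ne0$ exactly when $\varepsilon L_j^*>\eta$. Now apply (A.4) and Lemma A.1. $\square$

### A.4. Proof of Theorem 3.2

**(a)** Let $n_0=n/\chi$. For fixed $j$ and $v$, the $r$th smallest $q_{gj}(v)$ in a group is at least $r/n_0$. Since $f$ is a decreasing density, $\sum_{r=1}^{n_0}f(r/n_0)\le n_0$. Hence $\sum_{g,j}W_{gj}\le nd$.

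Let $I_{gj}$ indicate that $\operatorname{sign}X_{gj}\ne\sigma_{gj}$. The weight $W_{gj}$ is a function of the statistics outside the neighborhood of $(g,j)$. Given those statistics, $I_{gj}f(P_{gj})$ has mean at most one, by (2.1) and the monotonicity of $f$.

Every rejected site satisfies $1/|R|\le\alpha e_{gj}/(nd)$. Therefore

$$
\mathrm{mdFDR}\le\frac{\alpha}{nd}\sum_{g,j}E(I_{gj}e_{gj})\le\frac{\alpha}{nd}\sum_{g,j}EW_{gj}\le\alpha .
$$

**(b)** Put $\kappa=(2+\tau^2)^2/2$. If $y\ge\varepsilon^2=e^{-\tau^2}$ and $0<u\le\min(y,1)$, then

$$f(u)\ge1/(\kappa y).\tag{A.6}$$

For $y\le1$ this follows from $f(u)\ge f(y)$, and for $y>1$ from $f\ge1/2$.

By Chernoff's inequalities, every group has between $n_0\varepsilon/2$ and $2n_0\varepsilon$ active regions, except with probability at most $2\chi e^{-n_0\varepsilon/8}$. Condition on a configuration of means for which this holds.

Take $(g,j)\in\mathcal S$ and a shape $v$ that maximizes $\gamma=\gamma_j(\theta,v)$. Let $Z_1=\operatorname{sign}(\theta_j)X_{gj}$. Let $Z_2$ be the outside score divided by its standard deviation, or zero if the score vanishes identically. These two variables are independent. We have

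$$P_{gj}\le e^{-(Z_1^2\wedge2\tau^2)/2},\qquad E\{q_{gj}(v)\mid X_g\}\le3e^{-\{(Z_2)_+^2\wedge\tau^2\}/2}.$$

The second bound is trivial for a vanishing score. Otherwise it holds because active regions contribute at most $2\varepsilon$ and inactive regions at most $\Phi(-Z_2)$.

By Markov's inequality and (A.6), with probability at least $1-\delta$,

$$
e_{gj}\ge\frac{\delta}{3\kappa^2|\mathcal V|}\exp\Big[\tfrac12\{Z_1^2\wedge2\tau^2\}+\tfrac12\{(Z_2)_+^2\wedge\tau^2\}\Big].
\tag{A.7}
$$

Call the site *good* if (A.7) holds, $Z_1\ge\sqrt\omega$ and $Z_1^2+(Z_2)_+^2\ge\tau^2+\omega$. At a good site the exponent in (A.7) is at least $(\tau^2+\omega)/2$. This is immediate if neither truncation applies. If the first applies, use $\omega\le\tau^2$. If only the second applies, use $Z_1^2\ge\omega$. A good site therefore has the correct sign and satisfies $e_{gj}\ge2d/(\alpha\delta s\varepsilon)$.

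Let $\mu^2=\theta_j^2+\gamma_+^2$. By the Cauchy–Schwarz inequality,

$$\sqrt{Z_1^2+(Z_2)_+^2}\ \ge\ (|\theta_j|Z_1+\gamma_+Z_2)/\mu\ \sim\ N(\mu,1).$$

The site is thus good with probability at least $\Phi(\mu-\sqrt{\tau^2+\omega})-\Phi(\sqrt\omega-a)-\delta$.

Let $\Gamma$ be the number of good sites. If $\Gamma\ge\delta|\mathcal S|$, then $\Gamma\ge\delta sn\varepsilon/2$. Every good site then has $e_{gj}\ge nd/(\alpha\Gamma)$ and is rejected. In all cases, the fraction of $\mathcal S$ correctly reported is at least $\Gamma/|\mathcal S|-\delta$. Averaging over the means proves (b). $\square$

### A.5. Proof of Theorem 3.3

Take $\delta=1/\tau$. Since $m=O(\tau^2)$, condition (iii) gives $\log K=o(\tau)$ and hence $\tau_K=\tau-o(1)$. The function $\rho$ is Lipschitz with constant $(2\pi)^{-1/2}$, so Theorem 3.1 gives the upper bound.

By (ii) and the Cauchy–Schwarz inequality, $\rho_{\mathcal V}=\rho$. Also $\omega=o(\tau)$, so $\sqrt{\tau^2+\omega}=\tau+o(1)$ and $\sqrt\omega-\sqrt\tau\to-\infty$. By (i), Theorem 3.2(b) gives power at least $\rho(\tau)-o(1)$. Choosing $\alpha=1/\tau$ and using Theorem 3.2(a) gives the matching lower bound on the supremum. $\square$

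### A.6. Proof of Theorem 3.4

For the upper bound, repeat Section A.2 on all of $V$, with $k$ now the number of subregions in a region. Levels, cutoffs, types and cells are defined as before, using the value of $\eta$ given below.

Let $J_i$ be the set of weak sites if $G_i(C_i)\ge\delta/(m4^d)$, and let it be empty otherwise. The $j$th marginal of $G_i$ has density $L_j$ with respect to $N(0,1)$. Under $G_i(\cdot\mid C_i)$, a site of $J_i$ therefore has density at most $h=c_im4^d/\delta$. Take $t_i=1/(2h)\le1/2$ if $J_i\ne\varnothing$, and $t_i=1$ otherwise.

In (A.5), replace $F_i$ by the law $F_i'$ of independent standard normals, each conditioned on $P_j\ge1/2$. This law has bounded density and bounded support, so $F_i'\le c_\Sigma F_i$ for a constant $c_\Sigma$.

Under $t_iG_i(\cdot\mid C_i)+(1-t_i)F_i'$, a site of $J_i$ satisfies

$$\Pr(P_j\le u)\le t_i\min(hu,1)+(1-t_i)(2u-1)_+\le u .$$

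For $u\le1/2$ the middle expression is at most $u/2$. For $u>1/2$ it is at most $1-2(1-t_i)(1-u)\le u$. For any other site, the probability of $P_j\le u$ together with a sign different from that of the cell is at most $(2u-1)_+\le u$.

Hence (E2) holds with $Z=C$, with $\sigma=0$ on each $J_i$, and with the signs of the cell elsewhere.

Step 3 now gives $\psi\le\eta\delta(1+2c_\Sigma m4^d/\delta^2)^k$. We take $\eta=\frac12(1+2c_\Sigma m4^d/\delta^2)^{-k}$, so that (A.3) holds.

In Step 4, cases 1–3 are replaced by the event $G_i(C_i)<\delta/(m4^d)$. Given the other levels, subregion $i$ has at most $m4^d$ cells, so this event has probability at most $\delta$. Cases 4 and 5 used only independence between subregions and are unchanged. Thus $\beta\le\rho(\tau_K)+3\delta$ with $K=3^k/(\eta\delta)$. For $\delta=1/\tau$ we have $\log K=O(\log\tau)$, and the second part of Lemma A.1 gives the upper bound.

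For the power of Procedure 1, let $v^*$ agree with $\Sigma^{-1}\theta$ outside $N_j$ and vanish on $N_j$. Then $\theta_j^2+\gamma_j(\theta,v^*)^2=\mu_j^2$. If $v^*\ne0$, scale it to sup-norm $\lceil\log n\rceil$ and round it to an element $v\in\mathcal V$. Since $d$ and $\Sigma$ are fixed,

$$\gamma_j(\theta,v)\ge\{1-O(1/\log n)\}\,\gamma_j(\theta,v^*).$$

Eventually $\tau\le\sqrt{2\log n}$. Treating $\mu_j\le2\tau$ and $\mu_j>2\tau$ separately then gives $\rho_{\mathcal V}(\tau)\ge\rho(\tau)-o(1)$. Finally, $\log|\mathcal V|=O(\log\log n)=o(\tau)$, so Theorem 3.2(b) applies as in Section A.5. $\square$

### A.7. Proof of Proposition 4.1

Let $\phi_a$ be the $N(a,1)$ density. We have $\varepsilon\phi_a(x)>(1-\varepsilon)\phi_0(x)$ exactly when

$$x-a>a^{-1}\log\{(1-\varepsilon)/\varepsilon\}-a/2 .$$

For $a\le0.4\tau$, the right side is at least $1.05\tau-2.5|\log(1-\varepsilon)|/\tau$. This is at least $\tau$ when $\varepsilon\le0.05$. Since $\Phi(-\tau)\le\varepsilon$,

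$$\int\min\{\varepsilon\phi_a,(1-\varepsilon)\phi_0\}\ge\varepsilon(1-\varepsilon).$$

There is thus a probability density $q\le\min\{\phi_a/(1-\varepsilon),\phi_0/\varepsilon\}$. Define the probability densities

$$
f_{11}=\frac{\phi_a-(1-\varepsilon)q}{\varepsilon},\qquad f_{01}=f_{10}=q,\qquad f_{00}=\frac{\phi_0-\varepsilon q}{1-\varepsilon}.
$$

In each region, draw independent Bernoulli$(\varepsilon)$ variables $A,B_1,\dots,B_d$. Given them, draw the $X_j$ independently with densities $f_{AB_j}$.

Given $A$ alone, the $X_j$ are independent $N(aA,1)$, which is the power model. Given $(B_1,\dots,B_d)$ alone, each $X_j$ is $N(aB_j,1)$, because $f_{01}=f_{10}$. This proves the first assertion.

Now apply the second part of Lemma A.1 with $Z=\sigma=(B_1,\dots,B_d)$, so that $\beta=\varepsilon$. Its proof uses only the FDR under these two conditional descriptions, and both are of the stated signal-plus-noise form. $\square$
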